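\documentclass{siamltex}
\usepackage{amsmath,amsfonts,amssymb}

\def\CC{\mathbb{C}}
\def\tr{\operatorname{tr}}
\def\Re{\operatorname{Re}}
\def\cD{\mathcal{D}}
\def\cK{\mathcal{K}}
\def\cR{\mathcal{R}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\hA{\widehat A}
\def\hB{\widehat B}
\def\hC{\widehat C}
\def\hH{\widehat H}
\def\hX{\widehat X}
\def\hZ{\widehat Z}
\def\hS{\widehat\Sigma}
\def\hP{\widehat\Pi}
\def\EE{\mathbb{E}}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A variational principle for mirrored closed-loop poles in the algebraic Riccati equation\thanks{Version of January 2027.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study low rank approximations to the stabilizing solution of $A^*X+XA-XBB^*X+C^*C=0$, with $(A,B,C)$ stabilizable and detectable. In the linear case, shifts that mirror the reduced poles are tied to $\mathcal H_2$-optimal model reduction. Lin and Simoncini met the same condition, with closed-loop poles, in their subspace iteration, and asked whether it expresses any optimality. We exhibit a functional for which it does. This is a divergence between two systems, defined by the spectrum of a mixed Hamiltonian matrix. Its minimum over complex models of order at most $k$ is attained, and equals the smallest cost error $\tr B^*(X-Y)B$ of a tangential subspace (Riccati ADI) iterate $Y$ of order at most $k$. Controllable and observable minimizers satisfy conditions that generically amount to tangential Hermite interpolation at the mirrored closed-loop poles. Under a winding number hypothesis, the same conditions characterize the stationary models. They also yield an exact orthogonal splitting of the LQG cost of the full system. If $A$ is Hermitian negative definite, $B=C^*$ is a vector and $k$ is below the Krylov dimension, then some Galerkin rational Krylov model with mirrored poles is a global minimizer, and the iteration on the poles converges to a fixed point from any positive start.
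\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Mirrored closed-loop poles}{Mirrored closed-loop poles}

\section{Introduction}
Our subject is the low rank approximation of the solution to the algebraic Riccati equation
\begin{equation}\label{eqn:main}
\cR(X):=A^*X+XA-XFX+C^*C=0,\qquad F=BB^*,
\end{equation}
where $A\in\CC^{n\times n}$, $B\in\CC^{n\times m}$ and $C\in\CC^{p\times n}$. Throughout, the system $\Sigma=(A,B,C)$ is stabilizable and detectable; $A$ need not be stable. Then (\ref{eqn:main}) has a unique Hermitian solution $X$ such that $A-FX$ is stable, and $X$ is positive semidefinite \cite{LR}. The number $\tr(FX)$ is the optimal regulator cost when the disturbances enter through $B$.

Lin and Simoncini \cite{LS} approximate $X$ by a subspace iteration with Cayley transforms of the Hamiltonian matrix. Their iterates coincide with those of the quadratic ADI and RADI methods \cite{RADI}. They can also be obtained from a projected control problem \cite{MOR}, or by an oblique projection \cite{BF}. The main alternative is the Galerkin projection of (\ref{eqn:main}) onto a rational Krylov subspace. For $p=1$ and $A+A^*$ negative definite, \cite[section 6]{LS} shows that when the two approaches agree, the shifts are the mirror images of the \emph{closed-loop} poles of the reduced system.

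For $F=0$ this condition is well understood. It makes ADI and Galerkin projection coincide \cite{DKS},\cite{FG}. Hermite interpolation at the mirrored reduced poles is the first order condition for minimizing the $\mathcal H_2$ error \cite{ML},\cite{Wilson},\cite{GAB}, and for state space symmetric systems a Galerkin projection suffices to achieve it; see also \cite{BB}. Moreover, every ADI iterate carries a reduced model that is $\mathcal H_2$-optimal in a class with prescribed poles \cite{WP}. These facts underlie the iterative rational Krylov algorithm (IRKA) and many shift strategies.

At the end of \cite[section 6]{LS}, the existence of an optimality result for the quadratic equation is posed as an open problem. Simoncini \cite{S16} later supported the use of closed-loop Ritz values by a formula for the residual. The closest work is that of Breiten, Beattie and Gugercin \cite{BBG}. They proposed a variant of IRKA based on mirrored closed-loop poles, and showed that interpolation at these points removes one of the two sums in a formula for the $\mathcal H_2$ distance between normalized coprime factors. Recent solvers still select shifts by analogy with the open-loop $\mathcal H_2$ error \cite{Z26}. We know of no functional for which the closed-loop condition has been shown to be the optimality condition.

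The purpose of this paper is to provide one. We define a divergence $\cD(\Sigma,\hS)\ge0$ between $\Sigma$ and a reduced model $\hS$. For scalar transfer functions $H$ and $\hH$, and under a winding number condition that we call regularity, it reads
$$
\cD(\Sigma,\hS)=-\frac1{2\pi}\int_{-\infty}^{\infty}
\log\left(1-\frac{|H(\imath\omega)-\hH(\imath\omega)|^2}{(1+|H(\imath\omega)|^2)(1+|\hH(\imath\omega)|^2)}\right)d\omega .
$$
It is finite for unstable systems, and for stable ones its small gain limit is the squared $\mathcal H_2$ error. We prove four results, the first three for any $m$ and $p$.
\begin{enumerate}
\item A minimal, regular model is stationary for $\cD$ if and only if it satisfies certain \emph{mirror conditions} (Theorem~\ref{th:stat}). Generically, these state tangential Hermite interpolation at the mirrored closed-loop poles (Corollary~\ref{cor:hermite}).
\item Choosing the best shifts and directions for the subspace iteration is the same problem as minimizing $\cD$. With complex models and iterates allowed,
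\begin{equation}\label{eqn:duality}
\min_{\hS\text{ of order}\,\le k}\cD(\Sigma,\hS)
=\min_{Y\text{ iterate of order}\,\le k}\tr F(X-Y),
\end{equation}
and every minimal model attaining the minimum satisfies the mirror conditions (Theorem~\ref{th:main}). This is our main result, and it needs no regularity.
\item Under the mirror conditions, the LQG cost of \emph{every} stabilizing strictly proper controller for $\Sigma$ is the optimal cost for $\hS$ plus the squared distance between the two closed loops (Theorem~\ref{th:lqg}).
\item Let $A$ be Hermitian negative definite, $B=C^*$ a vector, and $k$ below the Krylov dimension. Then the condition of \cite{LS} is equivalent to stationarity of the Galerkin model, and one of its solutions is a global minimizer. The natural iteration on the poles converges to a solution from any positive start (Theorem~\ref{th:galerkin}).
\end{enumerate}
As in the linear case, nonsymmetric data call for a two-sided projection, and we do not claim stationarity of Galerkin models for such data.

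The following notation is used. We write $M\succ0$ ($M\succeq0$) for a Hermitian positive (semi)definite matrix, and $[M;N]$ for a block column. A matrix is antistable if its negative is stable. A model of order $k$ is a complex triple $\hS=(\hA,\hB,\hC)$ with $k$ states, $m$ inputs and $p$ outputs. It is minimal if it is controllable and observable; the empty model, of order zero, counts as minimal. The transfer functions are $H(s)=C(sI-A)^{-1}B$ and $\hH(s)=\hC(sI-\hA)^{-1}\hB$, and the squared $\mathcal H_2$ norm includes the factor $1/(2\pi)$. For a minimal model, $\hX\succ0$ and $\hZ\succ0$ are the stabilizing solutions of
\begin{equation}\label{eqn:reduced}
\hA^*\hX+\hX\hA-\hX\hB\hB^*\hX+\hC^*\hC=0,\quad
\hA\hZ+\hZ\hA^*-\hZ\hC^*\hC\hZ+\hB\hB^*=0 .
\end{equation}

\section{The subspace iteration and its reduced model}
We describe the iterates by the two matrix equations that they satisfy.

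\begin{definition}\label{def:iterate}
An iterate of order $k$ is a matrix $Y=VT^{-1}V^*$, given together with $V\in\CC^{n\times k}$, $L\in\CC^{p\times k}$ and an antistable $\Lambda\in\CC^{k\times k}$ such that
\begin{equation}\label{eqn:iterate}
A^*V+C^*L=V\Lambda,\qquad \Lambda^*T+T\Lambda=L^*L+V^*FV,\qquad T\succ0 .
\end{equation}
Its shifts are the eigenvalues of $\Lambda$. Its model $\Sigma_Y=(\hA,\hB,\hC)$ is given by
\begin{equation}\label{eqn:SigmaY}
\hB=T^{-1}V^*B,\qquad \hC=L,\qquad \hA=\hB B^*V-\Lambda .
\end{equation}
The iterate of order zero is $Y=0$.
\end{definition}

The condition $T\succ0$ holds exactly when no eigenvector of $\Lambda$ is annihilated by both $L$ and $B^*V$. For $p=1$ and $A$ stable, this means that $(L,\Lambda)$ is observable, so that $Y$ depends only on its shifts. If these are distinct we may take $\Lambda={\rm diag}(\alpha_1,\ldots,\alpha_k)$ and $L=[1,\ldots,1]$, and $Y$ is the $k$th iterate of Lin and Simoncini started from zero \cite[section 6]{LS}; see also \cite{BF}. For $p>1$ the definition covers the block iteration, and it also lets each shift have its own tangential direction.

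The next lemma is well known \cite{Willems},\cite{LS},\cite{RADI}. It holds for any triple whose Riccati equation has a stabilizing solution.

\begin{lemma}\label{lem:basic}
If $Y=Y^*$ and $\cR(Y)\succeq0$, then $Y\preceq X$. Every iterate satisfies $\cR(Y)=rr^*$, with $r=C^*-VT^{-1}L^*$.
\end{lemma}

\begin{proof}
The matrix $E=X-Y$ satisfies
\begin{equation}\label{eqn:error}
(A-FX)^*E+E(A-FX)=-EFE-\cR(Y),
\end{equation}
and $A-FX$ is stable, so $E\succeq0$. For an iterate, substituting $A^*V=V\Lambda-C^*L$ gives
$$
\cR(Y)=VT^{-1}(T\Lambda+\Lambda^*T-V^*FV)T^{-1}V^*-C^*LT^{-1}V^*-VT^{-1}L^*C+C^*C,
$$
which is $rr^*$ by (\ref{eqn:iterate}).
\end{proof}

Conversely, the iterates dominate all low rank solutions of the Riccati inequality. This will supply the compactness that the set of shifts lacks.

\begin{lemma}\label{lem:dominate}
If $Y_0\succeq0$ has rank $k$ and $\cR(Y_0)\succeq0$, then $Y_0\preceq Y$ for some iterate $Y$ of order $k$.
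\end{lemma}

\begin{proof}
Write $Y_0=VV^*$ with $V$ of full column rank, and $\cR(Y_0)=GG^*$. Let $P_\perp$ be the orthogonal projector onto $\ker V^*$, and $G_\perp=P_\perp G$. Then $G_\perp G_\perp^*=P_\perp C^*CP_\perp$. Using the pseudoinverse, set $\Gamma=G_\perp^+P_\perp C^*$, so that $G_\perp\Gamma=P_\perp C^*$ and $\Gamma\Gamma^*=G_\perp^+G_\perp$.

Let $r=G\Gamma$. Since $P_\perp r=P_\perp C^*$, we have $r=C^*-VL^*$ for some $L$. The matrix $\cR(Y_0)-rr^*=G(I-G_\perp^+G_\perp)G^*$ is positive semidefinite and is annihilated by $P_\perp$. It thus equals $V\Delta V^*$ with $\Delta\succeq0$, that is,
$$
(A^*V+C^*L)V^*+V(A^*V+C^*L)^*=V(L^*L+V^*FV+\Delta)V^* .
$$
Multiplying by $P_\perp$ from the left shows that $A^*V+C^*L=V\Lambda$ for some $\Lambda$, and then
$$
\Lambda+\Lambda^*=L^*L+V^*FV+\Delta .
$$
Let $\Lambda x=\lambda x$ with $x\ne0$, so that $\Re\lambda\ge0$. If $Lx=0$ and $B^*Vx=0$, then $Vx$ is an eigenvector of $A^*$ in $\ker B^*$ with eigenvalue $\lambda$, against stabilizability. Therefore $\Lambda$ is antistable, and the solution $T$ of the Lyapunov equation in (\ref{eqn:iterate}) is positive definite. Finally, $\Lambda^*(I-T)+(I-T)\Lambda=\Delta$ gives $T\preceq I$, whence $VT^{-1}V^*\succeq Y_0$.
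\end{proof}

\section{A divergence between linear systems}
In this section $\Sigma$ and $\hS$ are arbitrary triples, of orders $n$ and $k$. We couple them through the mixed Hamiltonian matrix
$$
\cK(\Sigma,\hS)=\begin{bmatrix}A^*&C^*\hC\\ \hB B^*&-\hA\end{bmatrix},
$$
whose eigenvalues we order as $\Re\mu_1\ge\cdots\ge\Re\mu_{n+k}$. We define
\begin{equation}\label{eqn:pairing}
\langle\Sigma,\hS\rangle=\Re\tr\hA+\sum_{j=1}^k\Re\mu_j,\qquad J(\Sigma)=\langle\Sigma,\Sigma\rangle,
\end{equation}
and
\begin{equation}\label{eqn:D}
\cD(\Sigma,\hS)=J(\Sigma)-2\langle\Sigma,\hS\rangle+J(\hS).
\end{equation}
These quantities are continuous in the data and invariant under changes of state basis. We call the pair \emph{regular} if $\Re\mu_k>0>\Re\mu_{k+1}$. When $\Sigma$ is understood, we also say that $\hS$ is regular.

Since $\Re\tr\cK=\Re\tr A-\Re\tr\hA$, we can write
\begin{equation}\label{eqn:sym}
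2\langle\Sigma,\hS\rangle=\Re\tr A+\Re\tr\hA+\sum_{j\le k}\Re\mu_j-\sum_{j>k}\Re\mu_j .
\end{equation}
The matrix $\cK(\hS,\Sigma)$ is similar to $-\cK(\Sigma,\hS)^*$. Hence the pairing is symmetric, and the spectrum of $\cK(\Sigma,\Sigma)$ is symmetric about the imaginary axis. If (\ref{eqn:main}) has a stabilizing solution, then $\cK(\Sigma,\Sigma)[X;I]=[X;I](FX-A)$, and so
\begin{equation}\label{eqn:J}
J(\Sigma)=\tr(FX).
\end{equation}
The geometric meaning of $\cD$ is as follows.

\begin{proposition}\label{prop:angles}
Let $\theta_1(\omega),\ldots,\theta_m(\omega)$ be the principal angles between the ranges of $[I;H(\imath\omega)]$ and $[I;\hH(\imath\omega)]$, and let $t_\pm=\max(\pm t,0)$. Then
\begin{equation}\label{eqn:angles}
\cD(\Sigma,\hS)=-\frac1{2\pi}\int_{-\infty}^{\infty}\sum_{j=1}^m\log\cos^2\theta_j(\omega)\,d\omega
+2\sum_{j\le k}(\Re\mu_j)_-+2\sum_{j>k}(\Re\mu_j)_+ .
\end{equation}
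In particular $\cD\ge0$. For a regular pair the last two sums vanish, and $\cD=0$ if and only if $H=\hH$.
\end{proposition}

\begin{proof}
Let $\chi_{12},\chi_{11},\chi_{22}$ be the characteristic polynomials of $\cK(\Sigma,\hS)$, $\cK(\Sigma,\Sigma)$, $\cK(\hS,\hS)$, and let $h_{ij}$ be the sum of $|\Re\mu|$ over the roots of $\chi_{ij}$. A Schur complement gives, for almost all $\omega$,
$$
|\chi_{12}(-\imath\omega)|=|\det(\imath\omega I-A)|\,|\det(\imath\omega I-\hA)|\,|\det(I+H(\imath\omega)^*\hH(\imath\omega))| ,
$$
and similarly for $\chi_{11}$ and $\chi_{22}$. Therefore
$$
\prod_{j=1}^m\cos^2\theta_j=\frac{|\det(I+H^*\hH)|^2}{\det(I+H^*H)\det(I+\hH^*\hH)}
=\frac{|\chi_{12}(-\imath\omega)|^2}{|\chi_{11}(-\imath\omega)\chi_{22}(-\imath\omega)|}.
$$
For each $\mu\in\CC$, $\int_{-R}^R\log|\imath\omega+\mu|\,d\omega=2R\log R-2R+\pi|\Re\mu|+o(1)$ as $R\to\infty$. Numerator and denominator above have the same degree, so the first term in (\ref{eqn:angles}) equals $\frac12h_{11}+\frac12h_{22}-h_{12}$. On the other hand, (\ref{eqn:sym}) gives $\cD=\frac12h_{11}+\frac12h_{22}-\sum_{j\le k}\Re\mu_j+\sum_{j>k}\Re\mu_j$. The difference consists of the last two sums in (\ref{eqn:angles}).
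\end{proof}

\begin{remark}
{\rm
Let $A$ and $\hA$ be stable, and replace $C,\hC$ by $\varepsilon C,\varepsilon\hC$. The pair is regular for small $\varepsilon$, and (\ref{eqn:angles}) gives $\varepsilon^{-2}\cD\to\|H-\hH\|_{\mathcal H_2}^2$ as $\varepsilon\to0$.

The ingredients of (\ref{eqn:angles}) are classical. For stabilizable and detectable systems, regularity is Vinnicombe's winding number condition, under which the $\nu$-gap is the supremum of the $\sin\theta_j(\omega)$ \cite{Vinnicombe}. The integral is related to the $\nu$-gap as the entropy of \cite{MG} is to the $\mathcal H_\infty$ norm, and its integrand is Calabi's diastasis on the Grassmannian \cite{Calabi}. None of these interpretations is needed below.
}
\end{remark}

\section{Stationary models and mirrored poles}
For a minimal model $\hS$, let
\begin{equation}\label{eqn:LO}
\Lambda=\hB\hB^*\hX-\hA,\qquad \Omega=\hZ\hC^*\hC-\hA .
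\end{equation}
By (\ref{eqn:reduced}), $\cK(\hS,\hS)[\hX;I]=[\hX;I]\Lambda$ and $[\hZ,I]\cK(\hS,\hS)=\Omega[\hZ,I]$. Thus $\Lambda$ and $\Omega$ have the same eigenvalues, namely the negatives of the closed-loop poles. The spectral projector of $\cK(\hS,\hS)$ for the right half plane is
\begin{equation}\label{eqn:hPi}
\hP=[\hX;I](I+\hZ\hX)^{-1}[\hZ,I].
\end{equation}

\begin{definition}
A minimal model satisfies the mirror conditions if there are $V,W\in\CC^{n\times k}$ such that
\begin{gather}
A^*V+C^*\hC=V\Lambda,\qquad AW+B\hB^*=W\Omega^*,\label{eqn:m1}\\
B^*V=\hB^*\hX,\qquad CW=\hC\hZ,\qquad W^*V=\hZ\hX .\label{eqn:m2}
\end{gather}
\end{definition}

These are Wilson's $\mathcal H_2$ conditions \cite{Wilson}, with closed-loop matrices in the Sylvester equations and Riccati solutions in place of Gramians. They imply that $\hS$ is a Petrov--Galerkin projection: $V_0=V\hX^{-1}$ and $W_0=W\hZ^{-1}$ satisfy $V_0^*W_0=I$ and $\hS=(V_0^*AW_0,V_0^*B,CW_0)$. They also imply (\ref{eqn:iterate}) with $L=\hC$ and $T=\hX$, so that $\hS=\Sigma_Y$ for the iterate $Y=V_0\hX V_0^*$.

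\begin{theorem}\label{th:stat}
Let $\hS$ be minimal and regular. Then $\cD(\Sigma,\cdot)$ is real analytic near $\hS$, and it is stationary at $\hS$ if and only if $\hS$ satisfies the mirror conditions.
\end{theorem}

\begin{proof}
Let $\Pi=(\Pi_{ij})_{i,j=1,2}$ be the spectral projector of $\cK=\cK(\Sigma,\hS)$ for the right half plane. The sum $\mu_1+\cdots+\mu_k$ is analytic in $\cK$, with first variation $\tr(\Pi\,\delta\cK)$. Hence
$$
\delta\langle\Sigma,\hS\rangle=\Re\big(\tr((I-\Pi_{22})\,\delta\hA)+\tr(B^*\Pi_{12}\,\delta\hB)+\tr(\Pi_{21}C^*\delta\hC)\big).
$$
The pair $(\hS,\hS)$ is regular too. By symmetry of the pairing, $\delta J(\hS)$ is twice the same expression with $\hP,\hB,\hC$ in place of $\Pi,B,C$. Stationarity of $\cD$ is therefore equivalent to
\begin{equation}\label{eqn:Pi}
\Pi_{22}=\hP_{22},\qquad B^*\Pi_{12}=\hB^*\hP_{12},\qquad \Pi_{21}C^*=\hP_{21}\hC^* .
\end{equation}

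Assume (\ref{eqn:Pi}). Then $\Pi_{22}$ is nonsingular. Since $\Pi$ has rank $k$, it can be written as $\Pi=[V;I]\Pi_{22}[W^*,I]$, and $\Pi^2=\Pi$ gives
\begin{equation}\label{eqn:Pi2}
\Pi=[V;I](I+W^*V)^{-1}[W^*,I].
\end{equation}
In view of (\ref{eqn:hPi}), the relations (\ref{eqn:Pi}) become (\ref{eqn:m2}). The columns of $[V;I]$ and the rows of $[W^*,I]$ span invariant subspaces, so that
$$
\cK[V;I]=[V;I](\hB B^*V-\hA),\qquad [W^*,I]\cK=(W^*C^*\hC-\hA)[W^*,I].
$$
By (\ref{eqn:m2}) the matrices in parentheses are $\Lambda$ and $\Omega$, and the first blocks give (\ref{eqn:m1}).

Conversely, the mirror conditions imply $\cK[V;I]=[V;I]\Lambda$ and $[W^*,I]\cK=\Omega[W^*,I]$. Both $\Lambda$ and $\Omega$ are antistable, and $\cK$ has exactly $k$ eigenvalues in the right half plane. Hence (\ref{eqn:Pi2}) holds, and (\ref{eqn:Pi}) follows from (\ref{eqn:m2}).
\end{proof}

If $\Sigma$ and $\hS$ are real, so are $\Pi$ and $\hP$, and stationarity among real models is equivalent to the same conditions. We next express them in terms of transfer functions.

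\begin{corollary}\label{cor:hermite}
Let $\hS$ be minimal, with distinct closed-loop poles $\lambda_1,\ldots,\lambda_k$. Assume that no $\sigma_j=-\bar\lambda_j$ is an eigenvalue of $A$ or $\hA$. Let $x_j,y_j\ne0$ satisfy $\Lambda x_j=\bar\sigma_jx_j$ and $\Omega^*y_j=\sigma_jy_j$, and set $c_j=\hC x_j$, $b_j=\hB^*y_j$. Then $c_j,b_j\neq0$, and the mirror conditions are equivalent to
$$
c_j^*H(\sigma_j)=c_j^*\hH(\sigma_j),\quad H(\sigma_j)b_j=\hH(\sigma_j)b_j,\quad c_j^*H'(\sigma_j)b_j=c_j^*\hH'(\sigma_j)b_j
$$
for $j=1,\ldots,k$.
\end{corollary}

\begin{proof}
The equations (\ref{eqn:m1}) have the unique solutions $Vx_j=(\sigma_jI-A)^{-*}C^*c_j$ and $Wy_j=(\sigma_jI-A)^{-1}Bb_j$. By (\ref{eqn:reduced}), the nonzero vectors $\hX x_j$ and $\hZ y_j$ are given by the same formulas with $\hS$ in place of $\Sigma$. Thus $c_j,b_j\ne0$, and the first two relations in (\ref{eqn:m2}) are the first two interpolation conditions. By the resolvent identity,
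$$
x_i^*V^*Wy_j=-c_i^*\frac{H(\sigma_i)-H(\sigma_j)}{\sigma_i-\sigma_j}b_j\quad(i\ne j),\qquad x_j^*V^*Wy_j=-c_j^*H'(\sigma_j)b_j,
$$
and likewise for $\hX\hZ$ and $\hH$. Given the first two conditions, the entries with $i\neq j$ agree. Hence $V^*W=\hX\hZ$ reduces to the third.
\end{proof}

For $m=p=1$ the directions drop out, and we obtain the interpolation conditions sought by the iteration in \cite{BBG}. Its regular fixed points that meet the hypotheses of the corollary are therefore stationary for $\cD$.

\section{Optimality of the subspace iteration}
We now prove (\ref{eqn:duality}). One inequality comes from the model of an iterate.

\begin{proposition}\label{prop:upper}
Let $Y$ be an iterate. Then $T$ is the stabilizing solution of the Riccati equation of $\Sigma_Y$, the closed-loop matrix is $-\Lambda$, and $J(\Sigma_Y)=\tr(FY)$. Moreover,
$$
\cD(\Sigma,\Sigma_Y)\le\tr F(X-Y).
$$
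The model $\Sigma_Y$ is regular if and only if $A-FY$ is stable, and in that case equality holds.
\end{proposition}

\begin{proof}
From (\ref{eqn:SigmaY}) we get $\hB^*T=B^*V$ and $\hA-\hB\hB^*T=-\Lambda$. The Lyapunov equation in (\ref{eqn:iterate}) is then the Riccati equation of $\Sigma_Y$, and $J(\Sigma_Y)=\tr(\hB^*T\hB)=\tr(FY)$. For $\cK=\cK(\Sigma,\Sigma_Y)$, direct substitution gives
$$
\cK[V;I]=[V;I]\Lambda,\qquad [I,-V]\cK=(A^*-YF)[I,-V].
$$
So the eigenvalues of $\cK$ are those of $\Lambda$ together with those of $A^*-YF$, which proves the claim on regularity. Also, $\langle\Sigma,\Sigma_Y\rangle\ge\Re\tr(\hA+\Lambda)=\tr(FY)$, with equality in the regular case. The result follows from (\ref{eqn:D}) and (\ref{eqn:J}).
\end{proof}

The other inequality is the key step. It rests on the observation that an invariant subspace of $\cK$ defines two iterates with the same matrix $T$: one approximates $X$, and the other approximates $\hX^{-1}$.

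\begin{lemma}\label{lem:key}
Let $\hS$ be minimal, of order $k$. There is an iterate $Y$, whose shifts are those among $\mu_1,\ldots,\mu_k$ that have positive real part, such that
\begin{equation}\label{eqn:lower}
\cD(\Sigma,\hS)\ge\tr F(X-Y).
\end{equation}
If equality holds, then $Y$ has order $k$ and, in a suitable basis, $\hS=\Sigma_Y$.
\end{lemma}

\begin{proof}
Let $\ell\le k$ be the number of these eigenvalues, and let the columns of $[V;U]$ be a basis of an associated invariant subspace of $\cK(\Sigma,\hS)$. For an antistable $\Lambda\in\CC^{\ell\times\ell}$ we have
\begin{equation}\label{eqn:inv}
A^*V+C^*(\hC U)=V\Lambda,\qquad -\hA U+\hB(B^*V)=U\Lambda .
\end{equation}
Let $T$ solve
\begin{equation}\label{eqn:Tkey}
\Lambda^*T+T\Lambda=U^*\hC^*\hC U+V^*FV .
\end{equation}
Suppose that an eigenvector $x$ of $\Lambda$ satisfies $\hC Ux=0$ and $B^*Vx=0$. By (\ref{eqn:inv}), stabilizability of $\Sigma$ forces $Vx=0$, and observability of $\hS$ forces $Ux=0$. This is impossible, so $T\succ0$. Hence $Y=VT^{-1}V^*$ is an iterate for $\Sigma$, with $L=\hC U$.

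The same equations show that $Y'=UT^{-1}U^*$ is an iterate for the triple $\Sigma'=(-\hA^*,\hC^*,\hB^*)$, with $L'=B^*V$. (If $\ell=0$, then $Y=0$ and $Y'=0$.) By (\ref{eqn:reduced}), $P=\hX^{-1}$ solves the Riccati equation of $\Sigma'$. It is the stabilizing solution, because
$$
-\hA^*-\hC^*\hC P=\hX(\hA-\hB\hB^*\hX)\hX^{-1}.
$$
Lemma~\ref{lem:basic} thus gives $E:=P-Y'\succeq0$.

We multiply the first equation in (\ref{eqn:reduced}) by $P$ and (\ref{eqn:Tkey}) by $T^{-1}$, and take traces:
$$
J(\hS)-2\Re\tr\hA=\tr(\hC P\hC^*),\qquad 2\Re\tr\Lambda=\tr(FY)+\tr(\hC Y'\hC^*).
$$
Since $\sum_{j\le k}\Re\mu_j\le\Re\tr\Lambda$, we obtain
$$
\cD(\Sigma,\hS)=\tr(FX)+\tr(\hC P\hC^*)-2\sum_{j\le k}\Re\mu_j\ \ge\ \tr F(X-Y)+\tr(\hC E\hC^*),
$$
which proves (\ref{eqn:lower}).

If equality holds in (\ref{eqn:lower}), then $E\hC^*=0$. Equation (\ref{eqn:error}) for $\Sigma'$ reduces to
$$
\hA E+E\hA^*=r'r'^*,\qquad r'=\hB-UT^{-1}V^*B .
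$$
For $y\in\ker E$ this gives first $r'^*y=0$, and then $E\hA^*y=0$. Thus $\ker E$ is invariant under $\hA^*$ and contains the range of $\hC^*$. Observability yields $E=0$, and so $r'=0$. From $UT^{-1}U^*=P\succ0$ it follows that $\ell=k$ and that $U$ is nonsingular, so we may take $U=I$. Then $L=\hC$, and $r'=0$ and the second equation in (\ref{eqn:inv}) give the rest of (\ref{eqn:SigmaY}).
\end{proof}

\begin{remark}
{\rm
Let $p=1$, let $A$ be stable, and let $Y$ be a stabilizing iterate with arbitrary shifts $\alpha_1,\ldots,\alpha_k$. By the last two results, no minimal model of order $k$ with $\{\mu_1,\ldots,\mu_k\}=\{\alpha_1,\ldots,\alpha_k\}$ has a smaller divergence than $\Sigma_Y$. This extends the pseudo-optimality of ADI \cite{WP}. The eigenvalues to be prescribed are those of the mixed Hamiltonian matrix; for stable models they tend to those of $-\hA$ in the small gain limit.
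}
\end{remark}

A best model need not be regular, so Theorem~\ref{th:stat} does not apply to it. We differentiate on the side of the iterates instead.

\begin{lemma}\label{lem:lagrange}
Let $Y$ maximize $\tr(FY)$ among the iterates of its order, and let $\Sigma_Y$ be controllable. Then $\Sigma_Y$ is minimal and satisfies the mirror conditions.
\end{lemma}

\begin{proof}
We use (\ref{eqn:SigmaY}). Let $Q$ solve $\Lambda Q+Q\Lambda^*=\hB\hB^*$, so that $Q\succ0$ by controllability, and let $N=I-QT$. Regard $f=\tr(B^*VT^{-1}V^*B)$ as a function of $(V,\Lambda,L)$, with $T$ defined by its Lyapunov equation. Then $\delta f=2\Re\tr(\hB B^*\delta V)-\tr(\hB^*\delta T\hB)$, where
$$
\tr(\hB^*\delta T\hB)=\tr Q(\Lambda^*\delta T+\delta T\Lambda)=2\Re\tr Q(L^*\delta L+V^*F\delta V-T\delta\Lambda).
$$
Since $V^*F=T\hB B^*$, we find
$$
\delta f=2\Re\tr(N\hB B^*\delta V-QL^*\delta L+QT\delta\Lambda).
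$$
The only equality constraint is $A^*V+C^*L-V\Lambda=0$. Its derivative is onto: choose $\Gamma$ with $A-\Gamma C$ stable, and take $\delta\Lambda=0$, $\delta L=-\Gamma^*\delta V$. There is therefore a Lagrange multiplier $S$, of the size of $V$, such that
\begin{equation}\label{eqn:S}
AS+B\hB^*N^*=S\Lambda^*,\qquad CS=LQ,\qquad S^*V=QT .
\end{equation}

We claim that $N$ is nonsingular. We have $N=MT$, where $M=T^{-1}-Q$ satisfies
$$
\Lambda M+M\Lambda^*=T^{-1}L^*LT^{-1}.
$$
If $My=0$, this gives $LT^{-1}y=0$ and then $M\Lambda^*y=0$. So a nontrivial $\ker M$ would contain some $y\ne0$ with $\Lambda^*y=\lambda y$, $\Re\lambda>0$. For this vector $N^*y=0$ and $Qy=T^{-1}y$. By (\ref{eqn:S}), $ASy=\lambda Sy$, $CSy=0$ and $V^*Sy=y\ne0$. This contradicts detectability, and the claim follows.

From $\hA=\hB\hB^*T-\Lambda$ and the equations for $T$ and $Q$ we get
\begin{equation}\label{eqn:three}
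\Lambda^*T=L^*L+T\hA,\qquad \Lambda N=QL^*L-N\hA,\qquad \Lambda Q=N\hB\hB^*+Q\hA^* .
\end{equation}
If $\hA x=\lambda x$ and $Lx=0$ with $x\neq0$, the first two relations show that $\lambda$ and $-\lambda$ both have positive real part. Hence $\Sigma_Y$ is observable, and so minimal, with $\hX=T$.

The matrix $Z=N^{-1}Q=(Q^{-1}-T)^{-1}$ is Hermitian. By the last two relations in (\ref{eqn:three}),
$$
ZL^*L-\hA=N^{-1}\Lambda N,\qquad (ZL^*L-\hA)Z=\hB\hB^*+Z\hA^* .
$$
Thus $Z$ is the stabilizing solution $\hZ$, and $\Omega=N^{-1}\Lambda N$. With $W=SN^{-*}$, the equations (\ref{eqn:S}) become the three mirror conditions that involve $W$. The other two hold for the model of any iterate.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $\Sigma$ be stabilizable and detectable. For $k\ge1$ let
$$
\delta_k=\min\{\tr F(X-Y):\ Y\succeq0,\ {\rm rank}\,Y\le k,\ \cR(Y)\succeq0\}.
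$$
\begin{enumerate}
\item[$(i)$] This minimum is attained by an iterate of order at most $k$.
\item[$(ii)$] $\delta_k$ is the minimum of $\cD(\Sigma,\hS)$ over all complex models of order at most $k$, and a minimal model attains it.
\item[$(iii)$] Every minimal model $\hS$ attaining it is the model of an iterate attaining $\delta_k$. It satisfies the mirror conditions, and $J(\Sigma)=J(\hS)+\cD(\Sigma,\hS)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The feasible set contains $0$, is closed, and is bounded by Lemma~\ref{lem:basic}. So the minimum exists, and Lemma~\ref{lem:dominate} gives $(i)$.

By Lemma~\ref{lem:key}, $\cD(\Sigma,\hS)\ge\delta_k$ for every minimal model of order at most $k$. Minimal models are dense among those of a given order, so the bound extends to all models by continuity. By Proposition~\ref{prop:upper}, the model of any optimal iterate attains it.

Take an optimal iterate $Y$ of least order. Let the columns of $G$ be a basis of the controllable subspace of $\Sigma_Y$, which is also that of $(\Lambda,\hB)$. Write $\Lambda G=G\Lambda_1$ and $\hB=GB_1$. Then $(VG,\Lambda_1,LG)$ defines an iterate $Y_1$, with $T_1=G^*TG$. The input matrix of its model is $T_1^{-1}G^*V^*B=T_1^{-1}G^*T\hB=B_1$, so that
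$$
\tr(FY_1)=\tr(B_1^*T_1B_1)=\tr(\hB^*T\hB)=\tr(FY).
$$
By the choice of $Y$, the matrix $G$ is square. Thus $\Sigma_Y$ is controllable, and it is minimal by Lemma~\ref{lem:lagrange}. This proves $(ii)$.

Finally, let $\hS$ be a minimal model with $\cD(\Sigma,\hS)=\delta_k$. The iterate of Lemma~\ref{lem:key} is then optimal, and (\ref{eqn:lower}) is an equality. Hence $\hS=\Sigma_Y$, and $(iii)$ follows from Lemma~\ref{lem:lagrange} and from $J(\Sigma_Y)=\tr(FY)$.
\end{proof}

\section{Considerations on the closed-loop cost}
An $\mathcal H_2$-optimal model is orthogonal to its error. The mirror conditions transfer this property to the closed loop. Consider the plant and controller
\begin{equation}\label{eqn:loop}
\dot x=Ax+B(u+w_1),\quad y=Cx+w_2,\qquad \dot\xi=A_c\xi+B_cy,\quad u=C_c\xi .
\end{equation}
The controller, of any finite order, is stabilizing if the matrix $\mathcal A=[A,BC_c;B_cC,A_c]$ is stable. Its LQG cost is then $\|\Phi\|_{\mathcal H_2}^2$, where $\Phi$ is the transfer function from $(w_1,w_2)$ to $(Cx,u)$. Let $\widehat\Phi$ be the corresponding function for the plant $\hS$ with its own optimal controller,
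$$
\dot{\hat\xi}=\hA\hat\xi+\hB\hat u+\hZ\hC^*(\hat y-\hC\hat\xi),\qquad \hat u=-\hB^*\hX\hat\xi .
$$

\begin{theorem}\label{th:lqg}
Let the minimal model $\hS$ satisfy the mirror conditions. Then for every stabilizing controller in {\rm(\ref{eqn:loop})},
$$
\|\Phi\|_{\mathcal H_2}^2=\|\widehat\Phi\|_{\mathcal H_2}^2+\|\Phi-\widehat\Phi\|_{\mathcal H_2}^2,\qquad
\|\widehat\Phi\|_{\mathcal H_2}^2=\tr\hB^*(\hX+\hX\hZ\hX)\hB .
$$
\end{theorem}

\begin{proof}
Drive both loops by the same unit white noise, in steady state, and let $\hat x$ be the state of $\hS$. The $\mathcal H_2$ inner product of $\Phi$ and $\widehat\Phi$ is $\gamma=\EE[(\hC\hat x)^*Cx+\hat u^*u]$. Since $\EE[\hat x^*V^*x]$ is constant in time,
$$
0=\EE[(\hA\hat x+\hB\hat u)^*V^*x+\hat x^*V^*(Ax+Bu)]+\tr(\hB^*V^*B).
$$
The mirror conditions give $\hA^*V^*+V^*A=\hX\hB\hB^*V^*-\hC^*C$ and $V^*B=\hX\hB$. Therefore
$$
\gamma=\tr(\hB^*\hX\hB)+\EE[(\hat u+\hB^*\hX\hat x)^*(u+\hB^*V^*x)].
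$$
Here $\hat u+\hB^*\hX\hat x=\hB^*\hX e$, where $e=\hat x-\hat\xi$ obeys $\dot e=-\Omega e+\hB w_1-\hZ\hC^*w_2$. The covariance $\Xi=\EE([x;\xi]e^*)$ is the unique solution of
$$
\mathcal A\,\Xi-\Xi\,\Omega^*+[B\hB^*;-B_c\hC\hZ]=0 .
$$
By (\ref{eqn:m1}) and $CW=\hC\hZ$, this solution is $\Xi=[W;0]$, whatever the controller. Hence
$$
\gamma=\tr(\hB^*\hX\hB)+\tr(\hB^*V^*W\hX\hB)=\tr\hB^*(\hX+\hX\hZ\hX)\hB .
$$
The model $\hS$ satisfies the mirror conditions with respect to itself, with $V=\hX$ and $W=\hZ$. The same computation thus gives $\|\widehat\Phi\|_{\mathcal H_2}^2=\gamma$, so that $\Phi-\widehat\Phi$ is orthogonal to $\widehat\Phi$.
\end{proof}

In particular, the reduced optimal cost is a lower bound for the true one, and the difference is the squared distance between the two optimal closed loops. If the reduced controller stabilizes $\Sigma$, its cost exceeds the true optimum by at most $\|\Phi-\widehat\Phi\|_{\mathcal H_2}^2$.

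\section{Galerkin rational Krylov subspace methods}
We return to the Galerkin condition of \cite{LS}. In this section we assume that
\begin{equation}\label{eqn:hyp}
A=A^*\prec0,\qquad B=C^*=b\in\CC^n,\qquad b,Ab,\ldots,A^kb\ \text{ are linearly independent}.
\end{equation}
For a subspace $\cU$ with orthonormal basis $U$, let $\Sigma_\cU=(U^*AU,U^*b,b^*U)$ be the Galerkin model and $H_\cU$ its transfer function. For two subspaces $\cV$ and $\cU$, the matrix $\cK(\Sigma_\cV,\Sigma_\cU)$ is Hermitian. Its $(1,1)$ block is negative definite and its $(2,2)$ block is positive definite, so every such pair is regular. We shall use the energy identity for Galerkin approximations,
\begin{equation}\label{eqn:energy}
H(t)-H_\cU(t)=\min_{v\in\cU}\|(tI-A)^{1/2}((tI-A)^{-1}b-v)\|^2,\qquad t>0 .
\end{equation}

For $\dim\cU=k$, let $\varphi_1(\cU)\ge\cdots\ge\varphi_k(\cU)$ be the positive eigenvalues of $\cK(\Sigma_\cU,\Sigma_\cU)$. They are the mirrored Ritz values of $A-FX^{(G)}$, where $X^{(G)}=U\hX U^*$ is the Galerkin solution of (\ref{eqn:main}). Note that $J(\Sigma_\cU)=\tr(FX^{(G)})$. For $\alpha\in(0,\infty)^k$, the rational Krylov subspace with poles $\alpha$ is
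$$
\cU(\alpha)=q(A)^{-1}{\rm span}\{b,Ab,\ldots,A^{k-1}b\},\qquad q(t)=\prod_{j=1}^k(t-\alpha_j).
$$
We write $\Sigma_\alpha$, $H_\alpha$ and $\varphi(\alpha)$ for the associated objects. The condition of \cite{LS} reads $\alpha=\varphi(\alpha)$, up to ordering.

\begin{lemma}\label{lem:simple}
The model $\Sigma_\alpha$ is minimal, and the $\varphi_j(\alpha)$ are distinct. For $t>0$, $H_\alpha(t)=H(t)$ holds if and only if $t$ is one of the $\alpha_j$, and then $H_\alpha'(t)=H'(t)$.
\end{lemma}

\begin{proof}
Let $y\in\cU(\alpha)$ be a Ritz vector of $A$, with Ritz value $\theta<0$, and suppose $y\perp b$. Then $y\perp(A-\theta I)\cU(\alpha)+{\rm span}\{b\}$. Since $q(\theta)\ne0$, every polynomial of degree less than $k$ has the form $(t-\theta)\pi(t)+cq(t)$ with $\deg\pi<k$. So this space contains $\cU(\alpha)$, and $y=0$. This proves minimality.

Write $\Sigma_\alpha=(\hA,\hat b,\hat b^*)$. By a Schur complement, the multiplicity of an eigenvalue $t>0$ of $\cK(\Sigma_\alpha,\Sigma_\alpha)$ is the nullity of $H_\alpha(t)\hat b\hat b^*-\hA-tI$. If it exceeded one, some eigenvector of $\hA$ would be orthogonal to $\hat b$, which we have excluded.

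By (\ref{eqn:energy}), $H_\alpha(t)=H(t)$ means that $q(A)b=(tI-A)\pi(A)b$ for some $\pi$ with $\deg\pi<k$. By (\ref{eqn:hyp}), this is equivalent to $q(t)=0$. The derivatives then agree because $H-H_\alpha\ge0$ on $(0,\infty)$.
\end{proof}

The next lemma shows that mirroring the closed-loop Ritz values increases the reduced cost by at least the divergence between the old and the new model.

\begin{lemma}\label{lem:ascent}
Let $\dim\cU=k$, and let the subspace $\cV$ contain $(\varphi_j(\cU)I-A)^{-1}b$ for $j=1,\ldots,k$. Then
$$
J(\Sigma_\cV)-J(\Sigma_\cU)\ge\cD(\Sigma_\cV,\Sigma_\cU)\geq0 .
$$
\end{lemma}

\begin{proof}
Write $\Sigma_\cU=(\hA,\hat b,\hat b^*)$ and let $t=\varphi_j(\cU)$. The $(1,1)$ block of $\cK(\Sigma_\cV,\Sigma_\cU)-tI$ is negative definite. By Sylvester's law of inertia, the number of eigenvalues of $\cK(\Sigma_\cV,\Sigma_\cU)$ in $[t,\infty)$ equals the number of nonnegative eigenvalues of the Schur complement
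$$
H_\cV(t)\,\hat b\hat b^*-\hA-tI .
$$
With $\cU$ in place of $\cV$ this number is at least $j$, and $H_\cV(t)=H(t)\ge H_\cU(t)$ by (\ref{eqn:energy}). Hence the $j$th largest eigenvalue of $\cK(\Sigma_\cV,\Sigma_\cU)$ is at least $\varphi_j(\cU)$. Summing over $j$ gives $\langle\Sigma_\cV,\Sigma_\cU\rangle\ge J(\Sigma_\cU)$. The result follows from (\ref{eqn:D}) and Proposition~\ref{prop:angles}.
\end{proof}

\begin{theorem}\label{th:galerkin}
Assume {\rm(\ref{eqn:hyp})}.
\begin{enumerate}
\item[$(i)$] For $\alpha\in(0,\infty)^k$, the model $\Sigma_\alpha$ is stationary for $\cD(\Sigma,\cdot)$ if and only if $\alpha=\varphi(\alpha)$ up to ordering.
\item[$(ii)$] For at least one such $\alpha$, $\Sigma_\alpha$ minimizes $\cD(\Sigma,\cdot)$ over all complex models of order at most $k$.
\item[$(iii)$] For every $\alpha^{(0)}\in(0,\infty)^k$, the sequence $\alpha^{(i+1)}=\varphi(\alpha^{(i)})$ converges to a fixed point of $\varphi$, and $J(\Sigma_{\alpha^{(i)}})$ is nondecreasing.
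\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:stat} and Corollary~\ref{cor:hermite}, stationarity means Hermite interpolation at the $k$ distinct points $\varphi_j(\alpha)$. So $(i)$ follows from Lemma~\ref{lem:simple}.

Let $\cU_0$ maximize $J(\Sigma_\cU)$ over the compact set of $k$-dimensional subspaces, and let $\alpha=\varphi(\cU_0)$. By Lemma~\ref{lem:ascent}, $\cU(\alpha)$ is a maximizer too. Let $Y$ attain $\delta_k$, and let $\cU$ be a $k$-dimensional subspace containing its range. The residual of $U^*YU$ in the Riccati equation of $\Sigma_\cU$ is $U^*\cR(Y)U\succeq0$. Lemma~\ref{lem:basic} thus gives $\tr(FY)\le J(\Sigma_\cU)\le J(\Sigma_\alpha)$. Applying Lemma~\ref{lem:ascent} to $\cU(\alpha)$ and $\cV=\CC^n$, we obtain
$$
\cD(\Sigma,\Sigma_\alpha)\le J(\Sigma)-J(\Sigma_\alpha)\le\tr F(X-Y)=\delta_k .
$$
By Theorem~\ref{th:main}, $\Sigma_\alpha$ is a global minimizer. It is then stationary, and $(i)$ gives $\alpha=\varphi(\alpha)$. This proves $(ii)$.

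The monotonicity in $(iii)$ is Lemma~\ref{lem:ascent}. Convergence is proved in the appendix.
\end{proof}

Part $(iii)$ is a closed-loop, global counterpart of the local convergence result for IRKA on symmetric systems in \cite{FBG}. We do not assert that the limit is the minimizer of part $(ii)$.

\section{Examples}
Two small cases, which can be solved by hand, illustrate the role of the hypotheses.

\begin{example}
{\rm
Let $A=[0,1;0,0]$, $B=[0;1]$ and $C=[1,0]$, so that $H(s)=1/s^2$. This function has no finite $\mathcal H_2$ or $\mathcal L_2$ norm, whereas $J(\Sigma)=\sqrt2$. The iterate with one shift $\alpha$ has
$$
\tr(FY)=\frac{2\Re\alpha}{1+|\alpha|^4},
$$
which is largest at $\alpha=3^{-1/4}$. By Theorem~\ref{th:main}, the best first order model and its divergence are
$$
\hH(s)=\frac{\sqrt3\,\alpha/2}{s-\alpha/2},\qquad \delta_1=\sqrt2-\frac{3\alpha}2\approx0.274 .
$$
Its closed-loop pole is $-\alpha$. As predicted, $H(\alpha)=\hH(\alpha)=\sqrt3$ and $H'(\alpha)=\hH'(\alpha)=-2\sqrt3/\alpha$. The matrix $A-FY$ has characteristic polynomial $s^2+\frac{3\alpha}2s+\frac{\sqrt3}2$, so the iterate is stabilizing and the model is regular.
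}
\end{example}

\begin{example}
{\rm
Let $A=B=C=I_2$ and $k=1$. For every $Y$ of rank at most one, $A-FY$ has the eigenvalue $1$. By Proposition~\ref{prop:upper}, the minimizers in Theorem~\ref{th:main}$(iii)$ are not regular. The last sum in (\ref{eqn:angles}) is then positive, and it accounts for the mode that is left unstable.
}
\end{example}

\section{Conclusions}
Mirrored closed-loop poles are the optimality condition for the divergence $\cD$, which plays for the Riccati equation the part of the squared $\mathcal H_2$ error. For stabilizable and detectable data, the best complex reduced model and the best subspace iterate have the same error. The mirror conditions also give an orthogonal splitting of the LQG cost. Under (\ref{eqn:hyp}), the Galerkin condition of Lin and Simoncini is exactly stationarity, and the corresponding pole iteration converges.

We have not shown how to compute a global minimizer, nor that a pole iteration converges for nonsymmetric data. It would also be useful to have a priori conditions under which the best iterate of a given order is stabilizing.

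\section*{Appendix}
We complete the proof of Theorem~\ref{th:galerkin}$(iii)$. Let $a=\lambda_{\min}(-A)$. By interlacing, $\varphi$ takes its values in the compact box $\mathcal B=[a,\|A\|+\|F\|]^k$. An orthonormal basis of $\cU(\alpha)$ can be chosen real analytic in $\alpha$, so $g(\alpha)=J(\Sigma_\alpha)$ is real analytic on $(0,\infty)^k$. Below, $c$ denotes positive constants that depend only on $A$, $b$, $k$ and, in the last step, on the limit of $g(\alpha^{(i)})$.

\emph{Step 1: $\|\varphi(\alpha)-\varphi(\beta)\|^2\le c\,\cD(\Sigma_\alpha,\Sigma_\beta)$ for $\alpha,\beta\in\mathcal B$.}
On the imaginary axis $|H_\alpha|\le\|F\|/a$. Since $-\log\cos^2\theta\ge\sin^2\theta$, Proposition~\ref{prop:angles} gives $\|H_\alpha-H_\beta\|_{\mathcal H_2}^2\le c\,\cD(\Sigma_\alpha,\Sigma_\beta)$. Write $H_\alpha=\nu_\alpha/d_\alpha$, with $d_\alpha$ monic of degree $k$ and $\deg\nu_\alpha<k$. Then
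$$
(\nu_\beta-\nu_\alpha)d_\alpha-\nu_\alpha(d_\beta-d_\alpha)=(H_\beta-H_\alpha)d_\alpha d_\beta .
$$
Taking $L^2$ norms on $\imath[-1,1]$, we see that the coefficients of the left-hand side are bounded by $c\|H_\alpha-H_\beta\|_{\mathcal H_2}$. By Lemma~\ref{lem:simple}, $\nu_\alpha$ and $d_\alpha$ are coprime, so the inverse of their Sylvester matrix is bounded on $\mathcal B$. Hence the coefficients of $\nu_\beta-\nu_\alpha$ and $d_\beta-d_\alpha$ obey a bound of the same form. The $\varphi_j(\alpha)$ are the positive roots of $d_\alpha(t)d_\alpha(-t)+\nu_\alpha(t)\nu_\alpha(-t)$, and they are simple. They are therefore Lipschitz functions of the coefficients on this compact family, which proves the estimate.

\emph{Step 2: $\|\nabla g(\alpha)\|\le c\|\varphi(\alpha)-\alpha\|$ for $\alpha\in\mathcal B$.}
Let $U$ be the basis of $\cU(\alpha)$ and $\Sigma_\alpha=(\hA,\hat b,\hat b^*)$. Since $J(\Sigma_\cU)$ depends only on the subspace, we need only consider variations with $U^*\delta U=0$ and $\|\delta U\|\le c\|\delta\alpha\|$. Here $\hZ=\hX$, and (\ref{eqn:pairing}) and (\ref{eqn:hPi}) give
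$$
\delta g=2\tr\big((I+\hX^2)^{-1}(\hX^2\,\delta\hA+\hX\,\delta(U^*FU))\big)=4\Re\tr\big(\delta U^*\rho\,\hX(I+\hX^2)^{-1}\big),
$$
where $\rho=AU\hX+FU-U\hX\Lambda$ and $\Lambda$ is as in (\ref{eqn:LO}). Choose $x_j$ with $\Lambda x_j=\varphi_jx_j$ so that the vectors $[\hX;I]x_j$ are orthonormal; this is possible because $\cK(\Sigma_\alpha,\Sigma_\alpha)$ is Hermitian. The matrix $[x_1,\ldots,x_k]$ and its inverse are then bounded on $\mathcal B$. From $\hX x_j=(\hat b^*x_j)(\varphi_jI-\hA)^{-1}\hat b$ we get
$$
\rho x_j=(\hat b^*x_j)\,z(\varphi_j),\qquad z(t)=b-(tI-A)U(tI-\hA)^{-1}\hat b .
$$
The Galerkin residual $z$ is Lipschitz on $[a,\|A\|+\|F\|]$, uniformly in $\alpha$, and $z(\alpha_j)=0$. Hence $\|\rho\|\le c\|\varphi(\alpha)-\alpha\|$, and the estimate follows.

\emph{Step 3.} We conclude by a standard use of the {\L}ojasiewicz inequality; cf.\ \cite{AMA}. For $i\geq1$ let $s_i=\|\alpha^{(i+1)}-\alpha^{(i)}\|$ and $e_i=g_\infty-g(\alpha^{(i)})$, where $g_\infty$ is the limit of the bounded nondecreasing sequence $g(\alpha^{(i)})$. Lemma~\ref{lem:ascent} and Steps 1 and 2 give
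$$
s_{i+1}^2\le c\,(e_i-e_{i+1}),\qquad \|\nabla g(\alpha^{(i)})\|\le c\,s_i .
$$
If some $s_i$ or $e_i$ vanishes, the sequence is eventually constant. Otherwise we use the {\L}ojasiewicz inequality: near any point $\beta$, a real analytic function satisfies $|g-g(\beta)|^{1-\vartheta}\le c\|\nabla g\|$ for some $c$ and some $\vartheta\in(0,1)$. By compactness, one choice of constants works near all of $\mathcal B\cap\{g=g_\infty\}$. Thus $e_i^{1-\vartheta}\le c\,s_i$ for large $i$, and by concavity
$$
s_{i+1}^2\le c\,(e_i-e_{i+1})\le c\,e_i^{1-\vartheta}(e_i^\vartheta-e_{i+1}^\vartheta)\le c\,s_i\,(e_i^\vartheta-e_{i+1}^\vartheta).
$$
Hence $2s_{i+1}\le s_i+c\,(e_i^\vartheta-e_{i+1}^\vartheta)$, and summation shows that $\sum_is_i<\infty$. The sequence $\alpha^{(i)}$ converges, and its limit is a fixed point because $\varphi$ is continuous. \endproof

\end{document}
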